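# Isotropic Grand-Canonical Lattice Models Are Universal Exactly on Connected, Mirror-Free Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chalk and Winfree showed that isotropic molecules with nearest-neighbor interactions can approximate any spatial distribution of labels in a cube whose entire boundary is clamped. We ask which containers make this possible, and answer the question for every finite graph and every set of clamped positions. With unrestricted species and energies, the isotropic grand-canonical model approximates all label distributions invariant under the container's symmetries if and only if the unclamped positions are connected and there is no *mirror*: a reflection whose fixed positions separate the two halves it exchanges.

In particular, the unclamped periodic $L\times L\times L$ lattice ($L\ge3$) is universal exactly when $L$ is odd, and there the order must come from the entropy of hidden species. For even $L\ge6$, the patterns that can be assembled, up to symmetry, with yield approaching one are exactly those of period two. Two clamped molecules in the periodic lattice ($L\ge7$), or one in a cube with free faces ($L\ge6$), give universality for all label distributions. The general proof is nonconstructive; for odd periodic lattices we also give an explicit construction.

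**Keywords and phrases** universality, molecular programming, isotropic interactions, reflection positivity, graph homomorphisms

## 1 Introduction

A uniformly coated particle can recognize its neighbors, but it cannot tell on which side they sit. If $B$ binds both $A$ and $C$, a mixture designed to form $ABC$ can also form $ABA$ and $CBC$, and one of these errors is at least as likely as the target. Adding species does not help in this three-position example. How much of this difficulty survives in a larger container?

Chalk and Winfree [1], building on the Boltzmann liquids framework [2], measure the power of a lattice mixture by the distributions it can produce when many species share each visible label. They prove universality for anisotropic molecules on the periodic cubic lattice. For isotropic molecules they clamp a distinct species at every boundary position, and they anticipate that a small clamped corner would be enough.

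The closest limitation in earlier work is due to Tindemans and Mulder [3]. By reflecting configurations, they argue that a unique ground state of nearest-neighbor isotropic interactions on the square lattice is at most as complex as a checkerboard. They recover programmability by lengthening the interaction range. Without the isotropy requirement, nearest-neighbor fields with hidden states approximate essentially all stationary lattice fields [4].

These results suggest that isotropic molecules must be oriented from outside. We show that they often need no such help, and determine exactly when. Apart from disconnectedness, the only obstruction to universality is a mirror, which imposes a Cauchy–Schwarz inequality on the probabilities of patterns. That inequality is classical. Our main contribution is the converse: if no choice of hidden species can make a fully addressed pattern more likely than its competitors, then a mirror can be reconstructed from that failure, one position at a time.

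We first present the model and the impossibility result, then prove the converse on arbitrary graphs, and finally work out the consequences for cubic lattices.

## 2 Lattice Models of Isotropic Interactions

### 2.1 Model assumptions

We use the isotropic grand-canonical model of [1]. Each position holds one molecule, and the energy of a neighboring pair depends only on its two species. A clamped position permanently holds a species of its own, which appears nowhere else. The other positions exchange molecules with a reservoir. The designer may use any finite number of species and any finite energies.

### 2.2 Model formalization

A *container* is a finite simple graph $(V,E)$ with a set $C\subsetneq V$ of *clamps*, possibly empty. The positions in $U=V\setminus C$ are *free*. The container is *connected* if $U$ induces a connected graph.

A *system* consists of a finite set $M$ of species, activities $z_m=e^{-G_m/kT}$, and symmetric interaction weights $W(m,m')=e^{-G_{m,m'}/kT}$ on $M\cup C$. Two clamps interact with weight 1. A configuration $\sigma:U\to M$, extended by $\sigma(c)=c$ on clamps, has Boltzmann weight

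$$\mathrm{wt}(\sigma)=\prod_{u\in U}z_{\sigma(u)}\prod_{\{u,u'\}\in E}W(\sigma(u),\sigma(u')).$$

Within proofs we allow activities and weights to be zero. A system is *finite-energy* if all are positive.

A *labeled* system also has a map $\mathcal K:M\to K$ to a finite label set. A *pattern* is a map $\beta:U\to K$, and

$$Z(\beta)=\sum_{\sigma:\,\mathcal K\circ\sigma=\beta}\mathrm{wt}(\sigma),\qquad P_{\mathcal K}(\beta)=\frac{Z(\beta)}{\sum_\gamma Z(\gamma)}.$$

Let $\Gamma$ be the group of graph automorphisms fixing every clamp. For $\alpha\in\Gamma$ we have $Z(\beta\circ\alpha)=Z(\beta)$, so a target distribution must be *invariant*, meaning constant on each orbit $\beta\Gamma$. Unlike the Euclidean invariance of [1], this includes invariance under reflections. The *yield* of $\beta$ is $P_{\mathcal K}(\beta\Gamma)$.

▶ **Definition 1.** *A distribution $Q$ on patterns is* approximable *if for every $\varepsilon>0$ some labeled finite-energy system has $D_{\mathrm{KL}}(Q\|P_{\mathcal K})<\varepsilon$. A container is* universal *if every invariant distribution, over every finite label set, is approximable.*

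▶ **Definition 2.** *A* mirror *is an involution $\rho\in\Gamma$, other than the identity, for which there is a partition $V=V^+\sqcup V^0\sqcup V^-$ such that $\rho$ fixes $V^0$ pointwise, $\rho$ exchanges $V^+$ and $V^-$, and no edge joins $V^+$ to $V^-$.*

Graph theorists call such maps cut involutions [5]. A reflection that exchanges two neighboring positions is not a mirror.

▶ **Theorem 3.** *A container is universal if and only if it is connected and has no mirror.*

## 3 Impossibility of Universality in the Presence of a Mirror

Given a mirror $\rho$, the *fold* $\beta^+$ of a pattern agrees with $\beta$ off $V^-$ and with $\beta\circ\rho$ on $V^-$. The fold $\beta^-$ is defined symmetrically. The next lemma is reflection positivity [6], stated for labels.

▶ **Lemma 4.** *Every labeled system satisfies $Z(\beta)^2\le Z(\beta^+)Z(\beta^-)$.*

**Proof.** Let $\xi$ range over assignments of species to $V^0\cap U$ with labels matching $\beta$. Let $a(\xi)$ be the product of the factors of $\mathrm{wt}$ contained in $V^0$. Let $\Phi^\pm(\xi)$ be the product of the factors touching $V^\pm$, summed over assignments to $V^\pm$ with labels matching $\beta$. Then

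$$Z(\beta)=\sum_\xi a(\xi)\Phi^+(\xi)\Phi^-(\xi),\qquad Z(\beta^\pm)=\sum_\xi a(\xi)\Phi^\pm(\xi)^2,$$

and Cauchy–Schwarz applies. ◀

**Proof of necessity in Theorem 3.** By Pinsker's inequality, an approximable distribution is a pointwise limit of distributions $P_{\mathcal K}$. We use two labels, blue and yellow.

Suppose there is a mirror. Let $Q$ be uniform on patterns with exactly one blue position, and let $\beta$ have its blue position in $V^+$. Its folds have two and zero blue positions. If $Q$ were approximable, Lemma 4 would give $0<Q(\beta)^2\le Q(\beta^+)Q(\beta^-)=0$.

If the container is disconnected, the labels in different components are independent, and independence passes to limits. The equal mixture of all-blue and all-yellow is therefore not approximable. ◀

## 4 Hidden Species Remove Every Other Obstruction

Call a pattern *mirror-symmetric* if every mirror fixes it. When there are no mirrors, all patterns qualify, so the following theorem completes the proof of Theorem 3.

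▶ **Theorem 5.** *In a connected container, every invariant distribution $Q$ supported on mirror-symmetric patterns is approximable. Error below $\varepsilon\le1$ can be achieved with at most $|\operatorname{supp}Q|\,(2/\varepsilon)^c$ species, where $c$ depends only on the container.*

Let $\Gamma_0$ be the subgroup generated by the mirrors, and let $O$ be its set of orbits on $U$. Conjugates of mirrors are mirrors, so $\Gamma$ permutes these orbits. The *address pattern* $\beta_*:U\to O$ sends each position to its orbit. The mirror-symmetric patterns are exactly those of the form $g\circ\beta_*$, and $g:O\to K$ is unique. Without mirrors, $\beta_*$ gives every position its own label.

### 4.1 A small advantage for the address pattern suffices

The *product* of two systems with the same label set has as species the pairs $(m_1,m_2)$ with equal labels. Activities and interaction weights multiply, including weights with clamps. Its pattern weights are $Z(\gamma)=Z_1(\gamma)Z_2(\gamma)$. We combine this operation with a variant of the lookup table in [1].

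▶ **Lemma 6.** *Let the container be connected. Suppose a system with species set $M$ and labels in $O$ has $Z(\beta_*)>0$. For an integer $r\ge1$, put*

$$\eta_r=\frac1{|\beta_*\Gamma|}\sum_{\gamma\notin\beta_*\Gamma}\left(\frac{Z(\gamma)}{Z(\beta_*)}\right)^r.$$

*For $Q$ as in Theorem 5 and $\varepsilon>\log(1+\eta_r)$, some finite-energy system with at most $|\operatorname{supp}Q|\,|M|^r$ species has $D_{\mathrm{KL}}(Q\|P_{\mathcal K})<\varepsilon$.*

**Proof.** Start with the $r$-fold product of the system. For each of its species $m$, and each $g$ with $Q(g\circ\beta_*)>0$, create a species $(g,m)$ with label $g(\mathcal K(m))$ and activity $Q(g\circ\beta_*)^{1/|U|}z_m$. Species with different $g$ interact with weight zero. All other weights are inherited.

By connectedness, a configuration of positive weight uses a single $g$. The configurations with a given $g$ and a given pattern $\gamma:U\to O$ have total weight $Q(g\circ\beta_*)Z(\gamma)^r$, and they display $g\circ\gamma$. The partition function is thus $\sum_\gamma Z(\gamma)^r$.

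Fix $\beta\in\operatorname{supp}Q$. For each $\gamma=\beta_*\circ\alpha$ in $\beta_*\Gamma$, the map $g$ with $g\circ\beta_*=\beta\circ\alpha^{-1}$ satisfies $g\circ\gamma=\beta$ and $Q(g\circ\beta_*)=Q(\beta)$. Hence $P_{\mathcal K}(\beta)\ge Q(\beta)/(1+\eta_r)$, and the divergence is at most $\log(1+\eta_r)$. By continuity it stays below $\varepsilon$ when all zeros are replaced by a sufficiently small positive number. ◀

It remains to find one system in which $\beta_*$ is strictly more likely than every pattern outside its orbit. The next subsection develops the tool for this.

### 4.2 Semidefinite correlations reveal a mirror

A *frame* of shape $(s,\ell)$, with $s\ge0$ and $\ell\ge1$, is a triple $F=(S,A,B)$ of tuples of free positions. The tuples have lengths $s,\ell,\ell$, and all $s+2\ell$ entries are distinct. The remaining free positions are *outside* the frame. A frame is a candidate piece of a mirror that fixes $S$ and exchanges $A_i$ with $B_i$.

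Given a system and tuples $x\in M^s$ and $y,y'\in M^\ell$, let $Z_F(x;y,y')$ be the total weight of configurations that place $x,y,y'$ on $S,A,B$, **omitting the activities at the frame's positions**. A species of activity zero can therefore be placed on the frame, but contributes nothing outside it.

For a real function $p$ on frames of one shape, define a matrix $R_p(x)$, indexed by $M^\ell$, by

$$R_p(x)_{y,y'}=\sum_F p(F)\,Z_F(x;y,y').$$

We first record a form of the standard linear independence of homomorphism counts [7].

▶ **Lemma 7.**

*(a) If $p$ is nonzero and $\Gamma$-invariant, then $R_p(x)\ne0$ for some system and some $x$ with distinct entries.*

*(b) If $\gamma:U\to O$ satisfies $Z(\gamma)=Z(\beta_*)$ in every finite-energy system that uses all labels of $O$, then $\gamma\in\beta_*\Gamma$.*

**Proof.** Take $M=U$ and regard the activities as variables. Give a pair involving a free species weight 1 if it is an edge of the graph, and weight 0 otherwise.

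For (a), choose a frame $F_0$ with $p(F_0)\ne0$ and put $(x,y,y')=F_0$. The coefficient of $\prod_{u\text{ outside }F_0}z_u$ in $Z_F(x;y,y')$ counts the bijections of $V$ that fix the clamps, send edges to edges, and carry $F$ to $F_0$. These are the elements of $\Gamma$ carrying $F$ to $F_0$. The coefficient in $R_p(x)_{y,y'}$ is therefore $|\Gamma|p(F_0)\ne0$, so this polynomial is nonzero at some positive activities.

For (b), label species $u$ by $\beta_*(u)$. The hypothesis extends to this system by continuity. The coefficient of $\prod_{u\in U}z_u$ in $Z(\gamma)$ counts the $\alpha\in\Gamma$ with $\beta_*\circ\alpha=\gamma$. The corresponding coefficient in $Z(\beta_*)$ is positive, so such an $\alpha$ exists. ◀

Call $p$ *semidefinite* if it is invariant under $\Gamma$ and under exchanging $A$ with $B$, and $R_p(x)$ is positive semidefinite for every system and every $x$. The values of $p$ may have either sign.

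▶ **Lemma 8 (Growth).** *Let $p$ be nonzero and semidefinite, of shape $(s,\ell)$. Suppose that in some frame of its support, an entry of $A$ or $B$ has an outside neighbor. Then there is a nonzero semidefinite $p'$ of shape $(s+1,\ell)$ or $(s,\ell+1)$. Each frame $F'$ in its support is obtained by appending positions to a frame $F$ with $p(F)=p'(F')$.*

**Proof.** By symmetry, we may assume the entry is $A_i$. Enlarge an arbitrary system by adding:

- a *rare copy* $\tilde n$ of each $n\in M$, with activity $\lambda>0$;
- a *probe copy* $m^{[n]}$ of $m$, for each $m,n\in M$, with activity zero.

Copies interact exactly as their originals do, except that $W(m^{[n]},\tilde n)=0$.

Fix $x\in M^s$, and let $R$ be the matrix $R_p(x)$ of the enlarged system. For $y\in M^\ell$, let $y^{[n]}$ be $y$ with its $i$th entry replaced by $y_i^{[n]}$. Put $d_{y,n}=e_y-e_{y^{[n]}}$, where the $e_y$ are standard basis vectors.

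Placing $y^{[n]}$ instead of $y$ on $A$ reduces a configuration's weight to zero if an outside neighbor of $A_i$ holds $\tilde n$, and otherwise leaves it unchanged. The same holds on $B$. Consequently,

$$d_{y,n}^{\mathsf T}R\,d_{y',n'}=\sum_Fp(F)\,Z_F^{\,n,n'}(x;y,y'),\tag{1}$$

where $Z_F^{\,n,n'}$ retains only configurations in which $A_i$ has an outside neighbor holding $\tilde n$ and $B_i$ has an outside neighbor holding $\tilde n'$. The entries (1) form a positive semidefinite matrix indexed by pairs $(y,n)$.

*Case 1: in some frame of the support, $A_i$ and $B_i$ have a common outside neighbor.* Define $p'((S,v),A,B)=p(S,A,B)$ if $v$ is adjacent to both $A_i$ and $B_i$, and zero otherwise. Fix $n'=n$. The terms of (1) with exactly one rare molecule give

$$d_{y,n}^{\mathsf T}R\,d_{y',n}=\lambda\,R_{p'}(x,n)_{y,y'}+O(\lambda^2),$$

where $R_{p'}$ is evaluated in the original system. Dividing by $\lambda$ and letting $\lambda\to0$ shows that $R_{p'}(x,n)$ is positive semidefinite.

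*Case 2: Case 1 fails, but in some frame of the support both $A_i$ and $B_i$ have outside neighbors.* Define $p'(S,(A,v),(B,v'))=p(S,A,B)$ if $v$ is adjacent to $A_i$ and $v'$ to $B_i$, and zero otherwise. Every contributing configuration in (1) now has at least two rare molecules. If it has exactly two, it determines $v$ and $v'$ uniquely, because there is no common outside neighbor. Hence

$$d_{y,n}^{\mathsf T}R\,d_{y',n'}=\lambda^2R_{p'}(x)_{(y,n),(y',n')}+O(\lambda^3),$$

and $R_{p'}(x)$ is positive semidefinite.

In both cases $p'$ is nonzero and inherits the required invariances, so the conclusion holds.

*Case 3: in no frame of the support do both $A_i$ and $B_i$ have outside neighbors.* We show that this cannot occur. By (1), $d_{y,n}^{\mathsf T}R\,d_{y,n}=0$. Since $R$ is positive semidefinite, $d_{y,n}^{\mathsf T}R\,e_{y'}=0$ for all $y'\in M^\ell$ and all $\lambda>0$. The coefficient of $\lambda$ gives

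$$\sum_{F=(S,A,B)}p(F)\sum_v Z_{((S,v),A,B)}((x,n);y,y')=0,$$

where $v$ ranges over the outside neighbors of $A_i$. Let $\nu(F)$ be their number. Multiplying by $z_n$ and summing over $n\in M$ gives $R_{p\nu}(x)=0$. The system and $x$ were arbitrary, so Lemma 7(a) implies $p\nu=0$. This contradicts the hypothesis. ◀

▶ **Lemma 9 (Closure).** *Let $p$ be nonzero and semidefinite. Suppose that in every frame of its support, no entry of $A$ or $B$ has an outside neighbor. Then for some frame with $p(F)>0$, exchanging each $A_i$ with $B_i$ and fixing all other positions is a mirror.*

**Proof.** We first exclude edges between $A$ and $B$. Let $b(F)$ count these edges. Given any system and $x,y,y'$, add tuples $\hat y,\hat y'$ of $2\ell$ distinct zero-activity copies of the entries of $y,y'$. Multiply every weight between an entry of $\hat y$ and an entry of $\hat y'$ by $t\ge0$.

The diagonal entries of $R_p(x)$ at $\hat y$ and $\hat y'$ do not depend on $t$. Positive semidefiniteness therefore bounds the off-diagonal entry

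$$\sum_Fp(F)\,t^{b(F)}Z_F(x;y,y')$$

for all $t\ge0$, so this polynomial is constant. Applying Lemma 7(a) to $p\cdot\mathbf 1[b=j]$ for each $j\ge1$ shows that $b=0$ on the support of $p$.

It remains to match the two sides. Let the *type* $\tau(A)$ be the set of formal index pairs recording which $A_i$ are adjacent to which $A_j$, to which $S_j$, and to which clamps. Define $\tau(B)$ likewise.

By Lemma 7(a), choose a system and a tuple $x$ with distinct entries such that $R_p(x)\ne0$. Let $Y_F\ge0$ be the product of the factors of $Z_F$ not touching $A$ or $B$, summed over the outside species. For frames in the support,

$$Z_F(x;y,y')=Y_F\,w_{\tau(A)}(y)\,w_{\tau(B)}(y'),$$

where $w_T(y)$ is the product of the interaction weights prescribed by the type $T$. Thus the matrix

$$N_{T,T'}=\sum_{F:\ \tau(A)=T,\ \tau(B)=T'}p(F)\,Y_F$$

is nonzero.

For each type $T$, add a tuple $y^T$ of $\ell$ new zero-activity species. Their weights with one another, with the entries of $x$, and with the clamps are 1 for pairs in $T$ and 0 otherwise. Give all other new pairs weight 1. This leaves every $Y_F$ unchanged and makes $w_{T'}(y^T)=\mathbf 1[T'\subseteq T]$.

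The submatrix of $R_p(x)$ indexed by the tuples $y^T$ is $D^{\mathsf T}ND$, where $D_{T',T}=\mathbf 1[T'\subseteq T]$. Ordering types by size makes $D$ triangular with unit diagonal. Hence $N$ is positive semidefinite and, being nonzero, has a positive diagonal entry.

Some frame therefore has $p(F)>0$ and $\tau(A)=\tau(B)$. These types record every edge touching $A$ or $B$, so the exchange is an automorphism. It is a mirror with sides $A$ and $B$. ◀

Frames of shape $(0,1)$ are ordered pairs of distinct free positions.

▶ **Proposition 10.** *If $p$ is nonzero and semidefinite of shape $(0,1)$, then $p(u,u')>0$ for some pair exchanged by a mirror.*

**Proof.** Apply Lemma 8 as long as its hypothesis holds. Each application increases $s+2\ell$, which cannot exceed $|U|$. Lemma 9 then gives a mirror frame of positive weight, and that weight equals $p(A_1,B_1)$. ◀

### 4.3 Proof of Theorem 5

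**Proof.** Consider finite-energy systems with label set $O$ that use every label. We claim that one of them has $Z(\gamma)<Z(\beta_*)$ for all $\gamma\notin\beta_*\Gamma$. Given the claim, $\eta_r$ decays exponentially, and Lemma 6 with $r=O(\log(2/\varepsilon))$ proves the theorem. Suppose the claim is false.

*Step 1: one inequality holds in every system.* Associate to each system the vector

$$\big(\log Z(\beta_*)-\log Z(\gamma)\big)_{\gamma\notin\beta_*\Gamma}.$$

Products of systems show that these vectors are closed under addition. By assumption, none lies in the open positive orthant. Neither does any convex combination of them, since we could make its coefficients rational and clear denominators. A separating hyperplane gives a probability distribution $\mu$ on patterns outside $\beta_*\Gamma$ such that every system satisfies

$$Z(\beta_*)\le\prod_\gamma Z(\gamma)^{\mu(\gamma)}\le\sum_\gamma\mu(\gamma)Z(\gamma).\tag{2}$$

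The second inequality is AM–GM. Averaging over $\Gamma$, we may take $\mu$ invariant.

*Step 2: perturb a system that ignores its labels.* Take any unlabeled finite-energy system on $M$, a function $\phi:M\to\mathbb R$, and a label $o\in O$. Form a system on $O\times M$, labeled by the first coordinate, whose interaction weights depend only on the second. Give $(o,m)$ activity $z_m(1+t\phi(m))$, and give $(o',m)$ activity $z_m$ for $o'\ne o$. For small $|t|$ this system is finite-energy, and

$$Z(\gamma)=\sum_{\sigma:U\to M}\mathrm{wt}(\sigma)\prod_{u:\,\gamma(u)=o}\big(1+t\phi(\sigma(u))\big).$$

By (2), the polynomial $\sum_\gamma\mu(\gamma)Z(\gamma)-Z(\beta_*)$ is nonnegative near $t=0$. It vanishes at $t=0$, so its quadratic coefficient is nonnegative. Summing these coefficients over $o$ gives

$$\sum_{m,m'}z_m\phi(m)\,(R_p)_{m,m'}\,z_{m'}\phi(m')\ge0,$$

where, for $u\ne u'$,

$$p(u,u')=\Pr_{\gamma\sim\mu}[\gamma(u)=\gamma(u')]-\mathbf 1[\beta_*(u)=\beta_*(u')].$$

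Since $\phi$ is arbitrary, $R_p$ is positive semidefinite. Continuity extends this to systems with zeros. The function $p$ is symmetric and $\Gamma$-invariant, so it is semidefinite.

Two positions exchanged by a mirror have the same address, so $p\le0$ on every such pair. Proposition 10 forces $p=0$.

*Step 3: exclude relabelings.* Since $p=0$, every $\gamma\in\operatorname{supp}\mu$ has the same level sets as $\beta_*$. It is therefore $\beta_*$ followed by a permutation of $O$. Applying (2) to the relabelings of a given system gives, for every permutation $\kappa$ of $O$,

$$Z(\kappa\circ\beta_*)\le\prod_\gamma Z(\kappa\circ\gamma)^{\mu(\gamma)}\le\sum_\gamma\mu(\gamma)Z(\kappa\circ\gamma).$$

The two ends have the same sum over $\kappa$, so equality holds throughout. At $\kappa=\mathrm{id}$, equality in AM–GM gives $Z(\gamma)=Z(\beta_*)$ for all $\gamma\in\operatorname{supp}\mu$. This holds in every system under consideration, so Lemma 7(b) puts these patterns in $\beta_*\Gamma$, a contradiction. ◀

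## 5 Universality on Cubic Lattices

### 5.1 Boxes without clamps

A *box* is a Cartesian product of paths with at least two positions (*free sides*) and cycles with at least three positions (*periodic sides*). The length of a side is its number of positions.

We use the Sabidussi–Vizing theorem [8, Chapter 6]: every automorphism of a Cartesian product of connected prime graphs permutes the factors and acts on them by isomorphisms. Paths, and cycles of length other than four, are prime because they contain no 4-cycle.

▶ **Corollary 11.** *An unclamped box is universal if and only if its periodic sides have odd lengths and its free sides have pairwise distinct even lengths.*

**Proof.** An even periodic side gives a mirror through two opposite planes. An odd free side gives one through the central plane. Two equal free sides give a diagonal mirror.

Conversely, let $\rho$ be a mirror of a box with no periodic side of length four. By connectedness, some fixed position $v$ has a neighbor that is not fixed. The mirror permutes the axis lines through $v$.

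It cannot exchange two periodic lines. Otherwise it would act on the plane they span as $(a,b)\mapsto(b,a)$, in suitable coordinates. The path

$$(1,0),(2,0),\dots,(-1,0),(-1,1),(0,1)$$

would then join a position to its image without meeting $V^0$.

Under the stated conditions, $\rho$ therefore maps each line through $v$ to itself. Reversing an odd cycle exchanges two neighbors, and reversing an even path fixes no position. Thus $\rho$ fixes all these lines pointwise, contradicting the choice of $v$. Theorem 3 applies. ◀

For example, with free sides, a $4\times6\times8$ box is universal, while $4\times6\times6$ and $4\times6\times7$ boxes are not.

### 5.2 One or two clamps replace the boundary condition

▶ **Corollary 12.** *All label distributions in a container are approximable if and only if it is connected and $\Gamma$ is trivial. The least number of clamps achieving this is two in the periodic lattice $\mathbb Z_L^3$ for $L\ge7$, and one in the free cube $\{0,\dots,L-1\}^3$ for $L\ge6$.*

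**Proof.** The first statement follows from Theorem 3 and the necessity of invariance. In $\mathbb Z_L^3$, one clamp leaves a nontrivial stabilizer, whereas only the identity fixes both $(0,0,0)$ and $(1,2,3)$. The free cube has nontrivial symmetries, but only the identity fixes $(0,1,2)$. In both cases the free positions remain connected. ◀

This confirms the expectation in [1] that a constant-sized clamp suffices, and gives the optimal constants.

### 5.3 Even and odd periodic lattices

A pattern on $\mathbb Z_L^3$, for even $L$, has *period two* if it depends only on the parities of the coordinates.

▶ **Theorem 13.** *Consider the unclamped lattice $\mathbb Z_L^3$ with $L\ge6$ even.*

*(a) A pattern can be given yield arbitrarily close to one if and only if it has period two.*

*(b) If the $L$ slices of a pattern perpendicular to some axis are pairwise distinct, then its yield in every finite-energy system is at most*

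$$\frac{48L^2}{2+\binom L{L/2}}.$$

A uniformly random two-color pattern satisfies the hypothesis of (b) with probability at least $1-L^22^{-L^2}$. At $L=100$ its yield is then below $10^{-23}$, however many species are used. At $L=101$, every pattern can have yield arbitrarily close to one.

▶ **Theorem 14.** *Consider the unclamped lattice $\mathbb Z_L^3$ with $L\ge3$ odd.*

*(a) For every invariant $Q$ and integer $N\ge2$, there is an explicit finite-energy system with $N^8L^3|\operatorname{supp}Q|$ species and*

$$D_{\mathrm{KL}}(Q\|P_{\mathcal K})<\tfrac72\,N^{-L^2(L-2)}.$$

*(b) Let $Q$ be uniform on two-color patterns with exactly one blue position. If a finite-energy system has $D_{\mathrm{KL}}(Q\|P_{\mathcal K})<\varepsilon<1$, then each configuration with exactly one blue molecule has probability below $\varepsilon$. Consequently $|M|>((1-\varepsilon)/\varepsilon)^{1/L^3}$.*

The proofs are in Appendices A.1 and A.2. The construction in Theorem 14(a) gives each unit cube a freely chosen hidden color. Correct and folded arrangements have the same energy, but correct ones admit more colorings. This is a programmed instance of order by disorder [9].

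Part (b) shows that entropy is indispensable here: a lookup table with one intended microstate per pattern cannot work. It also shows that polynomial dependence on $1/\varepsilon$ in Theorem 5 cannot be avoided in general.

## 6 Discussion

The proof draws on several earlier ideas. Convex duality describes unavoidable competitors in the assembly theory of Hübl et al. [10] and in the valued cores of Carbonnel, Romero and Živný [11]. Those works vary the weights on a fixed structure, whereas our Step 1 ranges over all sets of hidden species. Matrices of partially pinned partition functions are central to the work of Freedman, Lovász and Schrijver [12].

The closest technical precedent is due to Král', Martins, Pach and Wrochna [13]. They perturb cloned and rare vertices to obtain a semidefiniteness test at a vertex, and use it to refute a Hölder-type inequality for toroidal grids. Lemmas 8 and 9 carry a test of this kind through the whole graph until it produces an automorphism. The expectation that positivity should come from a cut involution also appears, for signed weights, in the positive graph conjecture of Antolín Camarena et al. [14].

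Our results concern expressivity at equilibrium. The general proof gives no useful bound on the exponent $c$, the constructions use strong repulsions, and we claim nothing about relaxation times.

A finer question remains for containers that have mirrors. By Lemma 4, a pattern can reach yield approaching one only if its orbit is closed under folding. Theorem 5 shows that mirror symmetry is sufficient, and the two conditions coincide on the lattices of Theorem 13. Is closure under folding sufficient in every connected container?

## References

1. C. Chalk and E. Winfree. Universal spatial distribution approximation in equilibrium lattice models with local pairwise interactions. *DNA 32*, LIPIcs. doi:10.4230/LIPIcs.DNA.32.11.
2. C. Chalk, S. Buse, K. Shrinivas, A. Murugan, and E. Winfree. Learning and inference in a lattice model of multicomponent condensates. *DNA 30*, LIPIcs, 2024.
3. S. H. Tindemans and B. M. Mulder. Designing colloidal ground state patterns using short-range isotropic interactions. arXiv:0912.4485.
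4. H. Künsch, S. Geman, and A. Kehagias. Hidden Markov random fields. *Annals of Applied Probability*, 5(3):577–602, 1995.
5. D. Conlon and J. Lee. Finite reflection groups and graph norms. *Advances in Mathematics*, 315:130–165, 2017.
6. J. Fröhlich, R. Israel, E. H. Lieb, and B. Simon. Phase transitions and reflection positivity. I. *Communications in Mathematical Physics*, 62:1–34, 1978.
7. L. Lovász. *Large Networks and Graph Limits*. American Mathematical Society, 2012.
8. R. Hammack, W. Imrich, and S. Klavžar. *Handbook of Product Graphs*, 2nd edition. CRC Press, 2011.
9. J. Villain, R. Bidaux, J.-P. Carton, and R. Conte. Order as an effect of disorder. *Journal de Physique*, 41:1263–1272, 1980.
10. M. C. Hübl, T. E. Videbæk, D. Hayakawa, W. B. Rogers, and C. P. Goodrich. The polyhedral structure underlying programmable self-assembly. arXiv:2501.16107.
11. C. Carbonnel, M. Romero, and S. Živný. The complexity of general-valued CSPs seen from the other side. *FOCS*, 2018. arXiv:1710.03148.
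12. M. Freedman, L. Lovász, and A. Schrijver. Reflection positivity, rank connectivity, and homomorphism of graphs. arXiv:math/0404468.
13. D. Král', T. L. Martins, P. P. Pach, and M. Wrochna. The step Sidorenko property and non-norming edge-transitive graphs. arXiv:1802.05007.
14. O. Antolín Camarena, E. Csóka, T. Hubai, G. Lippner, and L. Lovász. Positive graphs. *European Journal of Combinatorics*, 52:290–301, 2016.

## A Appendix

On the lattices below, $\Gamma$ consists of the $48L^3$ compositions of a translation with a signed permutation of the coordinates.

### A.1 Proof of Theorem 13

**Proof of (a).** By the proof of Corollary 11, a mirror fixes a position and exchanges no two axes. It therefore preserves the parity of every coordinate. Patterns of period two are thus mirror-symmetric, and Theorem 5 applies to the uniform distribution on the orbit of any one of them.

Conversely, if the yield of $\beta$ can approach one, Lemma 4 shows that $\beta\Gamma$ is closed under folding. Fix an axis. Suppose slices $0,\dots,j$ depend only on the parity of their index, as they trivially do for $j=1$. Fold at the planes $j$ and $j+L/2$, keeping the half containing these slices. If $j<L/2$, the property now extends to slice $j+1$. If $j=L/2$, it extends to all slices.

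Folds along the other axes preserve this property. Treating the three axes in turn produces a pattern of period two in $\beta\Gamma$. Since $\Gamma$ preserves period two, $\beta$ has period two. ◀

**Proof of (b).** Let $X$ be the symmetric nonnegative transfer matrix indexed by the configurations of one slice, so that the partition function is $\operatorname{tr}X^L$. For $j\in\mathbb Z_L$, let $\Pi_j$ be the diagonal projection onto slice configurations whose labels match slice $j$ of $\beta$. These projections have disjoint supports. Hence $J=\sum_j\Pi_jX\Pi_{j+1}$ satisfies

$$\operatorname{tr}J^L=L\,Z(\beta),\qquad 0\le J+J^{\mathsf T}\le X\ \text{ entrywise}.$$

Expand $(J+J^{\mathsf T})^L$ into words. Keep the two pure powers and the words with equally many copies of $J$ and $J^{\mathsf T}$. With $H_\theta=e^{i\theta}J+e^{-i\theta}J^{\mathsf T}$, this gives

$$\operatorname{tr}X^L\ge2\operatorname{tr}J^L+\frac1{2\pi}\int_0^{2\pi}\operatorname{tr}H_\theta^L\,d\theta.$$

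Let $\lambda_1,\lambda_2,\dots$ be the eigenvalues of $J$. In an orthonormal basis triangularizing $J$, the Hermitian matrix $H_\theta$ has diagonal entries $2\operatorname{Re}(e^{i\theta}\lambda_a)$. The diagonal of a Hermitian matrix is a doubly stochastic average of its eigenvalues. Since $t\mapsto t^L$ is convex,

$$\operatorname{tr}H_\theta^L\ge\sum_a\big(2\operatorname{Re}(e^{i\theta}\lambda_a)\big)^L.$$

The average of the right side over $\theta$ is $\binom L{L/2}\sum_a|\lambda_a|^L$, which is at least $\binom L{L/2}\operatorname{tr}J^L$. Therefore

$$P_{\mathcal K}(\beta)\le\frac1{L\left(2+\binom L{L/2}\right)}.$$

Multiplying by $|\beta\Gamma|\le48L^3$ proves the bound. ◀

### A.2 Proof of Theorem 14

**Proof of (a).** There are no mirrors, so $O=V$ and $\beta_*$ is the identity.

We first determine the maps $f:V\to V$ that send edges to edges. An axis line maps to a closed walk of odd length $L$. This walk takes an odd number of steps along some axis, so it must wind around that axis, which uses all $L$ steps. The image is therefore a line traversed with constant step.

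Suppose two adjacent parallel lines map to $a+te$ and $a'+te'$, for $t\in\mathbb Z_L$ and signed coordinate vectors $e,e'$. Then $a'-a+t(e'-e)$ is a signed coordinate vector for every $t$. If $e'\ne e$, these are $L\ge3$ distinct points on an axial or diagonal line. Such a line contains at most two signed coordinate vectors, so $e'=e$. It follows that

$$f(u)=a+u_1v_1+u_2v_2+u_3v_3$$

for signed coordinate vectors $v_1,v_2,v_3$. Of these $216L^3$ maps, $48L^3$ are automorphisms. Each of the other $168L^3$ has a coordinate plane or line as its image.

A *cell* is a translate of $\{0,1\}^3$. There are $L^3$ cells, and each position lies in eight. Take as species the pairs $(u,\chi)$, where $\chi$ assigns one of $N$ colors to each cell containing $u$. This species has label $u$ and activity 1. Two species interact with weight 1 if their labels are adjacent and their colors agree on all shared cells, and with weight 0 otherwise.

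If $f$ does not send edges to edges, then $Z(f)=0$. Otherwise, the color of a cell $q$ can be chosen independently on each component of $f^{-1}(q)$. Each nonempty $f^{-1}(q)$ is a Cartesian product of sets of the form

$$\{u\in\mathbb Z_L^j:\ \pm u_1\pm\dots\pm u_j\in\{b,b+1\}\}.$$

Such a set is connected. Within the level $b$, one can raise any signed coordinate and then lower any other, and these moves connect the level. Each point at level $b+1$ has a neighbor at level $b$.

Thus $Z(f)=N^{h(f)}$, where $h(f)$ is the number of cells meeting the image of $f$. This number is $L^3$ for an automorphism, $2L^2$ for a plane, and $4L\le2L^2$ for a line. Hence $\eta_1\le\frac{168}{48}N^{2L^2-L^3}$. Since $\log(1+t)<t$ for $t>0$, Lemma 6 with $r=1$ gives the result. ◀

**Proof of (b).** Let $\delta$ be the probability that the number of blue molecules is not one. Jensen's inequality gives

$$\delta\le-\log(1-\delta)\le D_{\mathrm{KL}}(Q\|P_{\mathcal K})<\varepsilon.$$

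Put $f(u)=(u_1+u_2+u_3,0,0)$, which sends edges to edges. The group $\Gamma$ is transitive on positions and on edges. For any configuration $\sigma$, the average energy of $\sigma\circ\alpha\circ f$ over $\alpha\in\Gamma$ therefore equals the energy of $\sigma$. One of these configurations is at least as likely as $\sigma$.

Every nonempty fiber of $f$ has $L^2$ positions, so the number of blue molecules in that configuration is a multiple of $L^2$, and is not one. Hence $\sigma$ has probability at most $\delta$. Summing over configurations with one blue molecule gives $1-\delta\le|M|^{L^3}\delta$, which proves the bound on $|M|$. ◀
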